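# List Replicable Bandit Learning: A Short Proof of the Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Pavan, Vinodchandran, Wang and Yang (2025) showed that, for $\delta\le\frac1{k+1}$, no $(k-1,\delta)$-list replicable algorithm for $k$-armed bandits has $o(T)$ regret with probability $1-\delta$. Their proof uses a reduction to best-arm identification, a Sperner coloring of a cuboid, and a perturbation estimate. We replace all three by one explicit map, which lowers the mean of each arm that is too likely to be the most played and raises the mean of each arm that is too unlikely. Any fixed point of this map is a hard instance. The proof takes a few lines, works at every horizon, and covers the optimal range $\delta<1/k$. We also reprove the corresponding batched upper bound, using sorting in place of list replicable mean estimation.

## 1 Introduction

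Two runs of a learning algorithm see different samples and may therefore behave differently. List replicability asks that most runs nevertheless fall within a short list of behaviors. For a Multi-Armed Bandit (MAB) algorithm, the behavior in question is its *trace*, the whole sequence of arms it plays.

Chen et al. (2025) introduced this requirement for bandits and found the list size at which learning becomes possible. With $k$ arms, sublinear regret is attainable with $k$ traces but not with $k-1$. The substantial half is the lower bound, their Theorem 6.1. Its proof locates a hard instance through a carefully arranged coloring. This suggests a question: *can the hard instance be read off directly from the algorithm?*

It can. Treat the means of the arms as adjustable, and push them against the algorithm's preferences. At equilibrium, either the algorithm favors all $k$ arms equally, or it favors an arm of mean $0$ over an arm of mean $1$. The first case rules out a short list, and the second rules out small regret.

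## 2 Preliminaries

Fix $k\ge2$ and write $[k]=\{1,\dots,k\}$. An *instance* consists of a horizon $T$ and $k$ reward distributions on $[0,1]$, with means $\mu=(\mu_1,\dots,\mu_k)$. Each play of an arm returns an independent sample from its distribution. Algorithms may be adaptive and randomized, and may know $T$.

The gap of arm $i$ is $\Delta_i=\max_j\mu_j-\mu_i$. A trace $a\in[k]^T$ has regret $\sum_t\Delta_{a_t}$, and $R_T$ denotes the regret of the trace played.

**Definition 2.1 (List replicability).** An algorithm is *$(\ell,\delta)$-list replicable* if each instance has a set of at most $\ell$ traces that contains the trace played with probability at least $1-\delta$.

**Definition 2.2 (Sublinear regret).** An algorithm has *$o(T)$ regret with probability $1-\beta$* if there is a function $r(T)=o(T)$ such that $\Pr[R_T\le r(T)]\ge1-\beta$ on every instance.

As in Chen et al., the regret bound is uniform over instances. Appendix A.2 shows that the lower bound would be false otherwise.

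The lower bound uses one classical fact. Appendix A.1 includes a short proof, so that no topological step is left to a citation.

**Theorem 2.3 (Brouwer, 1911).** *Every continuous map $F:[0,1]^k\to[0,1]^k$ has a fixed point.*

## 3 Our Contributions

In Section 6, we give our main contribution, a simpler proof of Theorem 6.1 of Chen et al. (2025). Their argument has four parts:

1. a reduction to list replicable best-arm identification;
2. a coloring of a cuboid with staggered side lengths, verified on faces of every dimension;
3. the polytopal Sperner lemma of De Loera et al. (2002);
4. a data-processing estimate that transfers probabilities among $k$ nearby instances.

We apply Brouwer's theorem to a single map and examine a single instance. There are no boundary conditions to verify and no error parameters to choose. The conclusion is also stronger: it holds for all $\delta<1/k$, and it shows that the optimal list size for general $\delta$ is exactly $\lceil(1-\delta)k\rceil$.

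In Section 5, we treat the upper bounds that this lower bound matches. In particular, we reprove their Theorem 5.11 without its replicable estimation subroutine, and with a smaller list. Section 6's proof does not depend on Section 5. We do not revisit their other algorithms (Theorems 5.1, 5.4 and 7.4).

## 4 Related Work

List replicability originates with Dixon et al. (2023) and Chase et al. (2023). The only earlier proof of the bandit lower bound that we know is that of Chen et al. (2025). From it we keep the ideas of looking at the most played arm and of taking the most likely member of the list. Zhang et al. (2025) use its best-arm form as a black box for reinforcement learning. Recent lower bounds for other tasks use a neighborhood Sperner lemma (Chen et al., 2026) or a sphere covering theorem (Blondal et al., 2026).

The work closest in method is Chase et al. (2023), on PAC learning. The idea of using a fixed-point theorem to balance an algorithm's output probabilities is theirs. They use the Poincaré–Miranda theorem, which requires sign conditions on the facets of a cube. They obtain these by modifying the learner and constructing an "instability witness". Our map needs no such preparation, because it is defined for every algorithm and a fixed point on the boundary serves as well as one in the interior.

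The form of our map, a step followed by a projection, is standard for price equilibria and variational inequalities (Kinderlehrer & Stampacchia, 1980, Chapter I). Splitting arms at large gaps between sorted estimates, as we do in Section 5.2, appears in multi-player bandits (Bubeck et al., 2021).

## 5 Multi-Arm Bandits: Upper Bound

All algorithms below stop once $T$ plays have been made.

### 5.1 A $(k,0)$-List Replicable Algorithm

As Chen et al. observe, explore-then-commit has only $k$ traces. Play each arm $n=\lceil T^{2/3}\rceil$ times in a fixed order, and then play an empirically best arm for the remaining steps. The trace is determined by that arm. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$,
$$R_T\le kn+2T\sqrt{\frac{\ln(2k/\beta)}{2n}}=o(T).$$

### 5.2 A $(k^{B-1},\delta)$-List Replicable Algorithm

Fix an integer $B>1$ and $\delta\in(0,1]$. Using the batch lengths of Chen et al., set
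$$\alpha=\frac12+\frac1{2^{B+1}-2},\qquad T_b=T^{\alpha(2-2^{1-b})},\qquad L=\ln\frac{2kB}{\delta},\qquad \epsilon_b=\sqrt{\frac{kL}{2T_b}}.$$
Then $T_1=T^\alpha$, $T_{b+1}=T^\alpha\sqrt{T_b}$ and $T_B=T$.

> **Algorithm 1: Cut at the first gap**
>
> Start with $\mathcal A_1=[k]$. For $b=1,\dots,B$:
>
> 1. In order of index, play each arm of $\mathcal A_b$ for $\lceil T_b/|\mathcal A_b|\rceil$ steps.
> 2. Sort $\mathcal A_b$ by decreasing empirical mean in this batch.
> 3. Find the first place where consecutive empirical means differ by more than $2\epsilon_b$. Let $\mathcal A_{b+1}$ be the arms before that place, or all of $\mathcal A_b$ if there is none.

#### 5.2.1 Analysis

**Theorem 5.1.** *Algorithm 1 is $(k^{B-1},\delta)$-list replicable, and with probability at least $1-\delta$ its regret is at most $B\big(k+\sqrt{2k^3L}\,T^\alpha\big)$.*

This is the regret bound proved by Chen et al., who absorb the factor $B$ into their $O(\cdot)$.

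*Proof.* Apply Hoeffding's inequality to each batch conditionally on the past, and take a union bound. With probability at least $1-\delta$, every estimate in every completed batch $b$ has error at most $\epsilon_b$. Assume this holds.

Each arm kept by a cut then has a strictly larger true mean than each arm dropped by it. By induction, every arm in $\mathcal A_b$ is strictly better than every arm outside it. Hence, on a given instance, $\mathcal A_b$ is determined by its size. The trace is determined by $|\mathcal A_2|,\dots,|\mathcal A_B|$ (repeat the last size if the run ends early), which leaves at most $k^{B-1}$ possibilities.

The set $\mathcal A_{b+1}$ contains an optimal arm, and its estimates span at most $2(k-1)\epsilon_b$. Its arms therefore have gaps at most $\min\{1,2k\epsilon_b\}$. Batch $b+1$ has at most $T_{b+1}+k$ steps, so its regret is at most
$$k+2k\epsilon_bT_{b+1}=k+\sqrt{2k^3L}\,T^\alpha.$$
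The first batch costs at most $k+T^\alpha$. Summing over the batches finishes the proof. $\square$

## 6 Multi-Arm Bandits: Lower Bound

**Theorem 6.1.** *Suppose an algorithm is $(\ell,\delta)$-list replicable with $\ell<(1-\delta)k$. Then for every horizon $T$ there is an instance with Bernoulli rewards on which*
$$\Pr[R_T\ge T/k]>1/k.$$
*In particular, for $\delta<1/k$, no $(k-1,\delta)$-list replicable algorithm has $o(T)$ regret with probability $1-\delta$.*

The theorem follows from a lemma that assumes nothing about the algorithm.

**Lemma 6.2.** *For every algorithm and every horizon $T$, there is an instance with Bernoulli rewards on which each trace of probability greater than $1/k$ has regret at least $T/k$.*

*Proof.* Call the most played arm of a trace its *leader*, breaking ties by index. For $\mu\in[0,1]^k$, let $f_i(\mu)$ be the probability that $i$ is the leader when the rewards are Bernoulli with means $\mu$. Thus $\sum_i f_i(\mu)=1$.

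Each $f_i$ is a polynomial. Indeed, draw the $k\times T$ table of rewards in advance. The probability of each table is a polynomial in $\mu$, and given the table, the law of the trace does not depend on $\mu$.

Let $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$, and define a continuous map $F:[0,1]^k\to[0,1]^k$ by
$$F_i(\mu)=\operatorname{clip}\Big(\mu_i+\frac1k-f_i(\mu)\Big).$$
By Theorem 2.3 it has a fixed point $\mu$. A coordinate that is pushed down stays in place only if it equals $0$, and one that is pushed up only if it equals $1$. That is,
$$f_i(\mu)>\tfrac1k\ \Longrightarrow\ \mu_i=0,\qquad\qquad f_j(\mu)<\tfrac1k\ \Longrightarrow\ \mu_j=1.$$

On this instance, take a trace of probability greater than $1/k$, and let $i$ be its leader. Then $f_i(\mu)>1/k$, so $f_j(\mu)<1/k$ for some $j$. Hence $\mu_i=0$ and $\mu_j=1$, which gives $\Delta_i=1$. The trace plays its leader at least $T/k$ times, so its regret is at least $T/k$. $\square$

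*Proof of Theorem 6.1.* On the instance of Lemma 6.2, some trace in the list has probability at least $(1-\delta)/\ell>1/k$. That trace has regret at least $T/k$, which proves the first claim.

If $\delta<1/k$, then $k-1<(1-\delta)k$, so the first claim applies with $\ell=k-1$. Any regret bound $r(T)<T/k$ then fails on some instance with probability greater than $1/k>\delta$. $\square$

**Corollary 6.3.** *Let $0\le\delta<1$ and $0<\beta\le1/k$. An $(\ell,\delta)$-list replicable algorithm with $o(T)$ regret with probability $1-\beta$ exists if and only if $\ell\ge\lceil(1-\delta)k\rceil$.*

*Proof.* Necessity follows from Theorem 6.1. For sufficiency, use the algorithm of Section 5.1. It has at most $k$ traces, so its $\lceil(1-\delta)k\rceil$ most likely ones have total probability at least $1-\delta$. $\square$

Taking $\delta=\beta=1/k$ shows that the range $\delta<1/k$ in Theorem 6.1 cannot be enlarged. This endpoint example is due to Chen et al.

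**Remark.** The same map handles best-arm identification with a bounded number of samples. Let $f_i(\mu)$ be the probability of outputting arm $i$. At a fixed point, any arm output with probability greater than $1/k$ has gap $1$. So for $\delta<1/k$, no list of $k-1$ arms with gaps below $1$ can contain the output with probability $1-\delta$. This extends Theorem A.5 of Chen et al. from accuracy $\epsilon\le\frac1{2k}$ to every $\epsilon\le1$.

## 7 Conclusion

The list size needed for sublinear regret is explained by one property of all bandit algorithms: on some instance, every trace of probability above $1/k$ has linear regret. The argument cannot force more than $k$ traces, since it records only the leader of each. Whether regret of order $\sqrt{kT}$ requires a longer list is not settled here.

## A Appendix

### A.1 Proof of Theorem 2.3

This is the classical argument by Stokes' theorem (see, for example, Carbery, 2012), arranged for the cube $Q=[0,1]^k$.

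Suppose $F$ has no fixed point. By compactness, $\|x-F(x)\|_\infty$ is bounded away from $0$. Shrink the values of $F$ slightly toward the center of $Q$ and approximate uniformly by polynomials. We may thus assume that $F$ is smooth and that, for some $\eta>0$ and all $x\in Q$,
$$F(x)\in[\eta,1-\eta]^k\qquad\text{and}\qquad\|x-F(x)\|_\infty>\eta.$$

Choose a smooth function $\phi$ that equals $0$ on $(-\infty,-\eta]$ and $1$ on $[\eta,\infty)$. Put $g_i(x)=\phi(x_i-F_i(x))$. By the first condition, $g_i=x_i$ on the facets $x_i=0$ and $x_i=1$. By the second, near each point of $Q$ some $g_i$ is constant. For $0\le m\le k$, let
$$I_m=\int_Q dx_1\wedge\dots\wedge dx_m\wedge dg_{m+1}\wedge\dots\wedge dg_k.$$
Then $I_0=0$ and $I_k=1$. Stokes' theorem gives
$$I_m-I_{m-1}=\pm\int_{\partial Q}(x_m-g_m)\,dx_1\wedge\dots\wedge dx_{m-1}\wedge dg_{m+1}\wedge\dots\wedge dg_k.$$
On a facet where $x_m$ is constant, $x_m-g_m=0$. On a facet where another coordinate $x_j$ is constant, both $dx_j$ and $dg_j$ restrict to zero. So $I_m=I_{m-1}$ for every $m\in[k]$, a contradiction. $\square$

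### A.2 Why the Regret Bound Must Be Uniform

If $r(T)$ in Definition 2.2 could depend on the reward distributions, two traces would suffice for every $k$ and every $\delta\in(0,1)$.

Let $\epsilon=T^{-1/4}$, and play each arm $n=\lceil2\epsilon^{-2}\ln(2k/\delta)\rceil$ times in a fixed order. Give arm $i$ the score $\hat\mu_i+3i\epsilon$, where $\hat\mu_i$ is its empirical mean. If one score exceeds all others by more than $\epsilon$, commit to that arm. Otherwise commit to arm $1$.

With probability at least $1-\delta$, all estimates have error at most $\epsilon/2$. On this event, an arm that wins by more than $\epsilon$ is the unique maximizer of $\mu_i+3i\epsilon$. The algorithm is therefore $(2,\delta)$-list replicable.

Now fix the distributions. For large $T$, the highest-numbered optimal arm maximizes $\mu_i+3i\epsilon$ by a margin of at least $3\epsilon$. On the same event it is selected, and the regret is at most $kn=O(\sqrt T)$. Hence, for $k\ge3$, the lower bound holds only under the uniform reading.
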